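# Packing Constrained-Deadline Sporadic Tasks: An Asymptotic Lower Bound of 2, Tight for Every Fixed Number of Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partitioned real-time scheduling, every recurrent task is bound to one processor, and each processor must meet all deadlines of its tasks. We study the minimum number $M^*$ of identical unit-speed processors needed for $N$ sporadic tasks with constrained deadlines and parameters encoded in binary. Chen, Bansal, Chakraborty, and von der Brüggen proved that this problem has no asymptotic polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$. Under the same assumption, we exclude every asymptotic factor $2-\epsilon$, even with $O(N^{1-\epsilon})$ additional processors. The reason is that, for every fixed $k\ge1$, distinguishing $M^*\le k$ from $M^*\ge 2k$ is co$\mathcal{NP}$-hard. This gap is exact. We give a $2$-approximation algorithm that runs in polynomial time for every fixed value of $M^*$, so $M^*\le k$ can be distinguished from $M^*\ge 2k+1$. We also prove an asymptotic lower bound of $3/2$ for harmonic periods, and we show that deadline-monotonic first-fit partitioning has approximation factor $\Omega(N^{1/3})$.

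## 1 Introduction

A sporadic task [17] describes a computation that is requested repeatedly and must be completed on time. Task $\tau_i$ releases *jobs* at least $T_i$ time units apart. Each job needs up to $C_i$ units of execution within $D_i$ time units of its release. A task set has *implicit deadlines* if $D_i=T_i$ for all tasks, *constrained deadlines* if $D_i\le T_i$ for all tasks, and *arbitrary deadlines* if no relation is imposed.

Under *partitioned scheduling*, all jobs of a task run on the same processor. Each processor can then use preemptive earliest-deadline-first (EDF) scheduling, which is optimal on one processor [4, 16]. For implicit deadlines, a processor meets all deadlines exactly when its utilization is at most $1$. For constrained deadlines, even this single-processor question is co$\mathcal{NP}$-hard, as Eisenbrand and Rothvoß [9] proved. Ekberg and Yi showed that it is strongly co$\mathcal{NP}$-complete [11], and weakly so under bounded utilization [12]. Ekberg and Baruah [10] studied the exact complexity of many partitioned variants.

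An approximation algorithm may be given faster processors or more processors. With faster processors, the deadline-monotonic partitioning of Baruah and Fisher [3] needs a speed-up of at most $3$ [7]. Approximation schemes exist when the ratio $D_{\max}/D_{\min}$ of the largest to the smallest deadline is suitably bounded [2, 8].

Minimizing the number of unit-speed processors is the *multiprocessor partitioned packing problem*. Let $M^*$ denote its optimum. An algorithm has *asymptotic approximation factor* $\rho$ if it always returns a feasible partition on at most $\rho M^*+O(1)$ processors. For implicit deadlines the problem is bin packing, which has an asymptotic polynomial-time approximation scheme (APTAS) [13]. For arbitrary deadlines, Chen and Chakraborty [8] excluded an APTAS unless $\mathcal P=\mathcal{NP}$.

The closest work to ours is that of Chen, Bansal, Chakraborty, and von der Brüggen [6], who extended the non-existence of an APTAS to constrained deadlines. They also gave a $2\lambda$-approximation and an asymptotic $\frac{2}{1-\gamma}$-approximation, where $\lambda=\max_i\max\{T_i/D_i,1\}$ and $\gamma=\max_i C_i/\min\{T_i,D_i\}$.

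The hardness proof in [6] passes through two-dimensional vector packing and excludes only asymptotic factors very close to $1$. For comparison, the explicit bound that Ray [18] later obtained for two-dimensional vector packing is $600/599$. The *absolute* lower bound of $2$ in [6] concerns one processor versus two, and so says nothing about asymptotic factors. Table 1 compares these results with ours.

| Constrained deadlines | Chen et al. [6] | This paper |
|---|---|---|
| asymptotic factor | no APTAS | none below $2$ (Theorem 18) |
| asymptotic factor, harmonic periods | – | none below $3/2$ (Theorem 12) |
| hard gap for fixed $k$ | $1$ versus $2$ | $k$ versus $2k$ (Theorem 17) |
| processors used if $M^*=k$ is fixed | $2\lambda k$ or $\frac{2k}{1-\gamma}+O(1)$ | $2k$ (Theorem 8) |
| deadline-monotonic first-fit | open | factor $\Omega(N^{1/3})$ (Theorem 10) |

**Table 1.** Polynomial-time results for the packing problem. The first three rows assume $\mathcal P\ne\mathcal{NP}$.

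**Our Contributions.** Our main result is in Section 6. For constrained deadlines, no polynomial-time algorithm guarantees $(2-\epsilon)M^*+O(N^{1-\epsilon})$ processors, for any $\epsilon>0$, unless $\mathcal P=\mathcal{NP}$. The proof has two parts.

- Task sets whose execution times are very close to their deadlines can be combined so that their optima add up (Section 5). This alone gives the bound $3/2$ for harmonic periods.
- Single-processor feasibility remains co$\mathcal{NP}$-hard for such task sets (Section 6).

On the algorithmic side, Section 3 gives a $2$-approximation for constrained deadlines with running time $L^{O(M^*)}$, where $L$ is the input length. It needs no assumption on $\lambda$, $\gamma$, or $D_{\max}/D_{\min}$. Thus, for every fixed optimum $k$, the best polynomial-time guarantee is exactly $2k$ processors, unless $\mathcal P=\mathcal{NP}$. Section 4 shows that deadline-monotonic first-fit has no constant approximation factor, a question left open in [6].

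## 2 System Model

### 2.1 Task and Platform Model

The input is a set $\mathbf T$ of $N$ independent tasks $\tau_i=(C_i,T_i,D_i)$. The parameters are positive integers in binary, with $C_i\le\min\{D_i,T_i\}$. Tasks are indexed by non-decreasing deadline. We write
$$u_i=\frac{C_i}{T_i},\qquad s_i=D_i-C_i,\qquad \sigma_i=\frac{s_i}{C_i}$$
for the *utilization*, the *laxity*, and the *laxity ratio* of $\tau_i$.

For a task set $S$, let $S_{<i}$ consist of its tasks with index below $i$. A quantity applied to a set denotes the sum over that set, as in $u(S)$ and $C(S)$. All processors have unit speed and run preemptive EDF.

### 2.2 Problem Definition

A task set is *feasible* if it meets all deadlines on one processor.

**Definition 1.** The *multiprocessor partitioned packing problem* asks for a partition of $\mathbf T$ into the minimum number $M^*=M^*(\mathbf T)$ of feasible sets.

As in [6], an approximation algorithm must return a partition into feasible sets on every input.

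### 2.3 Demand Bound Function

The *demand bound function* and its linear approximation are both zero for $t<D_j$. For $t\ge D_j$ they are
$$\mathrm{dbf}(\tau_j,t)=\left(\left\lfloor\frac{t-D_j}{T_j}\right\rfloor+1\right)C_j,\qquad \mathrm{dbf}^*(\tau_j,t)=C_j+u_j(t-D_j),$$
and they satisfy
$$\mathrm{dbf}(\tau_j,t)\le \mathrm{dbf}^*(\tau_j,t)\le \mathrm{dbf}(\tau_j,t)+C_j\le 2\,\mathrm{dbf}(\tau_j,t).\tag{1}$$

A set $S$ is feasible if and only if $\mathrm{dbf}(S,t)\le t$ for all $t\ge0$ [4]. It suffices to check integer $t$. In particular, a feasible set has $u(S)\le1$, and each $\tau_i\in S$ satisfies
$$\mathrm{dbf}(S_{<i},D_i+y)\le s_i+y\qquad\text{for all }y\ge0.\tag{2}$$

The *linear test* of Baruah and Fisher [3] is a sufficient condition for feasibility. It requires
$$u(S)\le 1\quad\text{and}\quad \mathrm{dbf}^*(S_{<i},D_i)\le s_i\ \text{ for all }\tau_i\in S.\tag{3}$$

For constrained deadlines, put $a_j=C_j-u_jD_j\in[0,C_j]$. Then $\mathrm{dbf}^*(\tau_j,t)=a_j+u_jt$ for $t\ge D_j$. In this case the second condition of (3), applied to the last task of $S$, implies the first.

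All our lower bounds use the following necessary condition.

**Lemma 2.** *Let $S$ be feasible, with $\sigma_j\le1$ for all $\tau_j\in S$. Then $u(S_{<i})\le\sigma_i$ for every $\tau_i\in S$.*

**Proof.** For $\tau_j\in S_{<i}$, write $\mathrm{dbf}(\tau_j,D_i)=n_jC_j$, where $n_j\ge1$. The next step of this function is at $D_j+n_jT_j>D_i$. Feasibility at that time gives
$$C_i+(n_j+1)C_j\le D_j+n_jT_j .$$
Since $D_j\le2C_j\le(n_j+1)C_j$, we get $C_i\le n_jT_j$, that is, $u_jC_i\le n_jC_j$. Summing over $j$ and applying (2) yields $u(S_{<i})\,C_i\le s_i$. ∎

## 3 Reduction to Sufficient Tests

Exact feasibility is hard to check, but doubling the number of processors allows us to replace it by a simple test. The greedy argument below resembles signal strengthening in wireless scheduling [15].

**Theorem 3.** *Every task set, even with arbitrary deadlines, can be partitioned into at most $2M^*$ sets that pass the linear test.*

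**Proof.** We split each set $S$ of an optimal partition into two parts, placing its tasks in index order. By (1) and (2), $\mathrm{dbf}^*(S_{<i},D_i)\le2s_i$. Hence one part contributes at most $s_i$ to this sum, and we put $\tau_i$ there. Both parts have utilization at most $u(S)\le1$. ∎

To find such a partition by dynamic programming, we need a margin that absorbs rounding errors. The margin in Theorem 3 can be exponentially small. We therefore refine the test by using the exact time of the second deadline of one task per processor. Keeping initial steps of the demand bound function exact is an idea of Albers and Slomka [1]. For the rest of this section, deadlines are constrained.

**Definition 4.** Let $P$ be a non-empty set of tasks with indices below $i$. Its *pivot* $\tau_p$ is the task with the largest execution time, with ties broken by smallest index. Put $\xi=D_p+T_p-D_i$. The *credit* $g(P,i)$ is $C_p/10$ if

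- (F1) $s_i\le D_i/2$,
- (F2) $C_p/2\le\xi\le T_p/2$, and
- (F3) $a_p+a_i\ge C_p/2$.

Otherwise, and for $P=\emptyset$, the credit is $0$. A set $S$ passes the *pivot test* if
$$\mathrm{dbf}^*(S_{<i},D_i)\le s_i+g(S_{<i},i)\qquad\text{for all }\tau_i\in S .$$

**Lemma 5.** *A constrained-deadline set that passes the pivot test is feasible.*

**Proof.** Fix $t$. If no task of the set $S$ has a deadline at most $t$, the demand is zero. Otherwise, let $\tau_i$ be the last such task. Put
$$y=t-D_i,\quad P=S_{<i},\quad V=\mathrm{dbf}^*(P,D_i),\quad U=u(P),\quad g=g(P,i).$$
The test gives $C_i+V\le D_i+g$. Therefore
$$\mathrm{dbf}(S,t)\le\mathrm{dbf}^*(S,t)\le D_i+g+(U+u_i)y.\tag{4}$$
Moreover,
$$(U+u_i)D_i=V+C_i-a(P)-a_i\le D_i-g,\tag{5}$$
because $a(P)+a_i\ge2g$. The latter is trivial for $g=0$ and follows from (F3) otherwise.

If $g=0$, then (4) and (5) give $\mathrm{dbf}(S,t)\le t$. If $g=C_p/10$, there are three cases.

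*Case $y\ge T_i$.* Then $y\ge D_i$, so (5) gives $(U+u_i)y\le y-g$. Now (4) suffices.

*Case $y<\xi$.* Here $\mathrm{dbf}(\tau_p,t)=C_p$, whereas (F2) gives $\mathrm{dbf}^*(\tau_p,t)\ge C_p(2-\xi/T_p)\ge\frac32C_p$. Hence $\mathrm{dbf}(S,t)\le D_i+g+y-C_p/2\le t$.

*Case $\xi\le y<T_i$.* Here $\mathrm{dbf}(\tau_i,t)=C_i$, so $\mathrm{dbf}(S,t)\le D_i+g+Uy$. From $10g=C_p\le V\le s_i+g$ we get $g\le s_i/9$. By (F1), $U\le V/D_i\le5/9$. By (F2), $g\le\xi/5\le y/5$. Thus $g+Uy\le y$. ∎

Tasks with large laxity have a margin without any credit.

**Lemma 6.** *Let $S$ be feasible, let $\tau_i\in S$, and suppose $s_i\ge\eta D_i$ with $0<\eta\le\frac12$. Then $\mathrm{dbf}^*(S_{<i},D_i)\le(2-\eta/5)s_i$.*

**Proof.** We combine (2) for $y=0$ and for $y=\eta D_i/2$. The calculation is in the Appendix. ∎

**Lemma 7.** *Let $\delta=1/(40N)$. Every feasible constrained-deadline set $S\subseteq\mathbf T$ can be split into two parts such that each part $S'$ satisfies*
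$$(1+\delta)\,\mathrm{dbf}^*(S'_{<i},D_i)\le s_i+g(S'_{<i},i)\qquad\text{for all }\tau_i\in S'.\tag{6}$$

**Proof.** Fix $\tau_i\in S$, and put $P=S_{<i}$, $d=\mathrm{dbf}(P,D_i)$, and $V=\mathrm{dbf}^*(P,D_i)$. By (1) and (2),
$$C(P)\le d\le s_i\qquad\text{and}\qquad V\le d+C(P)\le2s_i .$$
We claim that
$$V\le2s_i+g(P,i)-\frac{s_i}{20N}.\tag{7}$$

If all execution times in $P$ are at most $s_i/(2N)$, then $V\le\frac32s_i$ and (7) holds. Otherwise the pivot has $C_p>s_i/(2N)$, and it suffices to prove $V\le2s_i+g(P,i)-C_p/10$. This is immediate when (F1)–(F3) hold. The remaining cases are as follows.

- *(F1) fails.* Lemma 6 with $\eta=\frac12$ gives $V\le2s_i-s_i/10\le2s_i-C_p/10$.
- *(F2) fails, with $\xi\le0$ or $\xi>T_p/2$.* In the first case $\mathrm{dbf}(\tau_p,D_i)\ge2C_p$. In the second, $\mathrm{dbf}^*(\tau_p,D_i)\le\frac32C_p$. Either way, $\mathrm{dbf}^*(\tau_p,D_i)\le2\,\mathrm{dbf}(\tau_p,D_i)-C_p/2$. Applying (1) to the other tasks gives $V\le2s_i-C_p/2$.
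- *(F2) fails, with $0<\xi<C_p/2$.* Inequality (2) with $y=\xi$ gives $d+C_p\le s_i+\xi$. Hence $V\le2d\le2s_i-C_p$.
- *(F3) fails.* Since $u(P)\le1-u_i$, we have $V=a(P)+u(P)D_i\le a(P)+a_i+s_i$. Also, $a(P)\le a_p+C(P)-C_p\le a_p+s_i-C_p$. Hence $V\le2s_i-C_p/2$.

This proves (7). As $\delta V\le s_i/(20N)$, it follows that $(1+\delta)V\le2s_i+g(P,i)$.

Now place the tasks of $S$ in index order. When $\tau_i$ is reached, $P$ has been split into $P_1$ and $P_2$. The pivot of $P$ is also the pivot of the part containing it, so $g(P,i)\le g(P_1,i)+g(P_2,i)$. Therefore
$$\sum_{h=1}^2(1+\delta)\,\mathrm{dbf}^*(P_h,D_i)\le\sum_{h=1}^2\bigl(s_i+g(P_h,i)\bigr),$$
and one of the two parts can receive $\tau_i$ in accordance with (6). ∎

**Theorem 8.** *For constrained-deadline task sets of encoding length $L$, a feasible partition on at most $2M^*$ processors can be computed in time $L^{O(M^*)}$. For every fixed $k$, the cases $M^*\le k$ and $M^*\ge2k+1$ can be distinguished in polynomial time.*

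**Proof.** We use dynamic programming with geometrically rounded states, a standard technique [19]. Let $\rho=1+1/(80N^2)$, so that $\rho^N\le1+\delta$. To *round* a positive number is to increase it to the nearest integer power of $\rho$. Zero is left unchanged.

For a given number $M$ of processors, consider the tasks in index order. For each processor with current task set $P$, a state records the pivot of $P$ and two numbers $\hat a,\hat u$, initially zero. Task $\tau_i$ may be added to that processor if
$$\hat a+\hat uD_i\le s_i+g(P,i).$$
The credit depends only on the pivot and on $i$, so the state determines whether this holds. After the addition, we update the pivot and replace $\hat a,\hat u$ by the rounded values of $\hat a+a_i$ and $\hat u+u_i$. We keep one partial assignment for each reachable state.

Each number is rounded at most $N$ times. Hence
$$a(P)\le\hat a\le(1+\delta)a(P),\qquad u(P)\le\hat u\le(1+\delta)u(P).$$
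By the lower bounds, every complete assignment found passes the pivot test, and it is feasible by Lemma 5. By the upper bounds and Lemma 7, a complete assignment is found whenever $M\ge2M^*$.

Let $Z$ be the largest task parameter. Non-zero values of $\hat a$ and $\hat u$ lie in $[1/Z,2NZ]$. This range contains $O(N^2\log(2NZ))$ powers of $\rho$, each of polynomial encoding length. One run therefore takes time $L^{O(M)}$.

For the first statement, try $M=1,2,\dots$ until a run succeeds. For the second, use a single run with $M=2k$. ∎

When $\gamma<1$ is fixed, Lemma 6 also converts speed-up schemes into packing algorithms. Given $\epsilon>0$ and $M$, such a scheme either finds a partition that is feasible on $M$ processors of speed $1+\epsilon$, or correctly reports that none exists at unit speed. For fixed $\epsilon$, this takes polynomial time if $D_{\max}/D_{\min}$ is bounded by a constant [8], and quasi-polynomial time if that ratio is polynomially bounded [2].

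**Corollary 9.** *For constrained deadlines and fixed $\gamma<1$, a $2$-approximation can be computed in polynomial time if $D_{\max}/D_{\min}$ is bounded by a constant, and in quasi-polynomial time if it is polynomially bounded.*

**Proof.** Put $\eta=\min\{1-\gamma,\frac12\}$ and $\epsilon=\eta^2/10$. Split as in Theorem 3, always choosing the part with the smaller contribution. By Lemma 6, each part $S'$ satisfies
$$C_i+\mathrm{dbf}^*(S'_{<i},D_i)\le D_i-\eta s_i/10\le(1-\epsilon)D_i\qquad\text{for all }\tau_i\in S'.$$
So $2M^*$ processors suffice even after all execution times are divided by $1-\epsilon$. Run the scheme on these enlarged tasks for $M=1,2,\dots$. It succeeds for some $M\le2M^*$. Its output is feasible for the original tasks at speed $(1+\epsilon)(1-\epsilon)\le1$. ∎

## 4 Deadline-Monotonic Partitioning with First-Fit

Deadline-monotonic first-fit considers the tasks in index order. It puts each task on the first processor that still passes the linear test, and opens a new processor if there is none. Chen et al. [6] proved $\Omega(N)$ lower bounds for the best-fit and worst-fit variants. Lemma 2 gives a polynomial lower bound for first-fit.

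**Theorem 10.** *For every integer $K\ge2$, there is a constrained-deadline set of $N\le K^3$ tasks with $M^*<2K$ on which deadline-monotonic first-fit uses $K^2$ processors. This remains true if the linear test is replaced by an exact test.*

**Proof.** Put $N=K^2(K+1)/2$, $\delta_\ell=(8K)^{-\ell}$, and $Z=8/\delta_K$. There are *stages* $\ell=1,\dots,K$, each with *rounds* $r=1,\dots,K$. Let $h=(\ell-1)K+r$. Round $r$ of stage $\ell$ has $r$ tasks:

- For $p=1,\dots,r$, its $p$-th task has execution time $Z^h$ and deadline $(1+\delta_\ell)Z^h+p$.
- The first $r-1$ tasks are *fillers*, with utilization $\delta_K/(4N)$.
- The last task is a *marker*, with utilization $\delta_\ell/(4K)=2\delta_{\ell+1}$.

The markers of one stage fit on one processor, but the fillers make first-fit spread them over $K$ processors. By Lemma 2, these processors cannot be used in any later stage. The verification is in the Appendix. ∎

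## 5 Hardness of Approximations by Combining Instances

An absolute gap becomes an asymptotic gap if instances can be combined so that their optima add up, as chromatic numbers do under the join of graphs. Lemma 2 provides such an operation for tasks with small laxity ratios. Periods are called *harmonic* if, of any two, one divides the other.

**Lemma 11.** *Let $\mathbf G_1,\dots,\mathbf G_k$ be constrained-deadline task sets in which all laxity ratios are at most $1$. Suppose that, for $h<h'$, every utilization in $\mathbf G_h$ exceeds every laxity ratio in $\mathbf G_{h'}$. Then one can construct in polynomial time a constrained-deadline set $\mathbf T$ of $\sum_h|\mathbf G_h|$ tasks with*
$$M^*(\mathbf T)=\sum_{h=1}^kM^*(\mathbf G_h).$$
*If each $\mathbf G_h$ has harmonic periods, so does $\mathbf T$.*

**Proof.** For $h=2,\dots,k$ in turn, multiply all parameters of $\mathbf G_h$ by twice the largest period of the already scaled set $\mathbf G_{h-1}$. Let $\mathbf T$ be the union of the scaled sets. The length of each number is at most $k$ plus the total input length. If each set has harmonic periods, so does the union.

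Scaling changes neither utilizations, nor laxity ratios, nor feasibility within a set. For $h<h'$, every deadline in $\mathbf G_h$ is now smaller than every deadline in $\mathbf G_{h'}$. By Lemma 2, no feasible set contains tasks from both. Hence the optima add up. ∎

We first apply this to harmonic periods, where single-processor feasibility can be decided in polynomial time [5].

**Theorem 12.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has an asymptotic approximation factor below $3/2$ for constrained-deadline task sets with harmonic periods.*

**Proof.** Take an instance of the $\mathcal{NP}$-complete Partition problem [14]: positive integers $x_1,\dots,x_n\le b$ with sum $2b$. For an even integer $K\ge8b^2$, define tasks by
$$T_j=K^{3j},\qquad C_j=x_jK^{3j-1},\qquad D_j=C_j\left(1+\frac{b-x_j+1/2}{K}\right).$$
The parameters are integers, and the deadlines are increasing and constrained. Also, $u_j=x_j/K\ge1/K$ and $\sigma_j\le b/K$.

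We claim that a subset $S$ is feasible exactly when its numbers $x_j$ sum to at most $b$. Necessity follows from Lemma 2, applied to the last task of $S$, and integrality. For sufficiency, each $\tau_i\in S$ satisfies
$$\mathrm{dbf}^*(S_{<i},D_i)\le C(S_{<i})+u(S_{<i})D_i\le\frac{C_i}{K}\left(\frac b{K^2}+b-x_i+\frac{b^2}K\right)\le s_i ,$$
so the linear test holds.

The optimum is thus $2$ if the Partition instance has a solution, and at least $3$ otherwise. Lemma 11 applies to the sets with $K=(8b^2)^h$ for $h=1,\dots,k$. It gives a gap of $2k$ versus $3k$, and a large enough $k$ overcomes any additive constant. ∎

## 6 Non-Existence of Asymptotic Factors below 2 for Constrained Deadlines

To reach the factor $2$, we need hard single-processor instances that meet the hypotheses of Lemma 11. Their laxity ratios must all be arbitrarily small, while their utilizations are bounded from below on the same scale. The hardness statements of [9, 11, 12] do not provide this, so we give a new reduction.

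### 6.1 The Subset Sum Problem and the Constructed Tasks

**Definition 13.** In the *Subset Sum problem*, we are given positive integers $x_1,\dots,x_n$ with sum $X$, and an integer $b$ with $1\le b\le X$. The question is whether some subset of the numbers sums to $b$.

This problem is $\mathcal{NP}$-complete [14]. Let $m=n+1$, and let $K\ge12m$ be an integer. We construct a set $\mathbf G(K)=\{\tau_0,\dots,\tau_m\}$. Task $\tau_0$ has
$$C_0=2XK,\qquad D_0=C_0+2X,\qquad T_0=KC_0 .$$
Put $Q=KT_0+1$, and define
$$r_j=2x_j,\quad e_j=x_j\quad(1\le j\le n),\qquad r_m=D_0-2b,\quad e_m=C_0-b-1 .$$
For $1\le j\le m$, put $q_j=T_0+r_j$. Then $T_0<q_j\le2T_0<Q$ and $0\le e_j\le C_0$. Task $\tau_j$ has
$$T_j=Q^{j+1},\qquad D_j=q_jQ^j,\qquad C_j=q_jw_j-C_0-e_j,\tag{8}$$
where the numbers $w_j$ are defined recursively by
$$w_j=Q^j-\frac{Q^j-1}{T_0}\,C_0-\sum_{i=1}^{j-1}Q^{j-i-1}C_i\qquad(1\le j\le m+1).\tag{9}$$
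All these numbers are integers, because $Q\equiv1\pmod{T_0}$.

The base-$Q$ digits of a time $t$ will select a subset of $\tau_1,\dots,\tau_m$. The execution times are chosen so that the large terms of $t-\mathrm{dbf}(\mathbf G(K),t)$ cancel. What remains is a condition on $\tau_0$ that compares the selected sum with $b$.

**Lemma 14.** *All $w_j$ are positive. Every task of $\mathbf G(K)$ satisfies*
$$0<C_j\le D_j\le T_j,\qquad \sigma_j\le\frac{3m}K,\qquad u_j\ge\frac1{2K}.$$

**Proof.** This is an induction on $j$, given in the Appendix. ∎

### 6.2 Subset Sum and Feasibility on One Processor

For $J\subseteq\{1,\dots,m\}$ and an integer $z\ge0$, consider the inequality
$$\mathrm{dbf}\bigl(\tau_0,\,z+r(J)\bigr)\le z+e(J).\tag{10}$$

**Lemma 15.** *If (10) holds for all $J$ and $z$, then $\mathbf G(K)$ is feasible. If it fails for some $J$ with $z=0$, then $\mathbf G(K)$ is infeasible.*

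**Proof.** Write an integer $t\ge0$ as $t=\sum_{j=0}^{m+1}d_jQ^j$, with integers $0\le d_j<Q$ for $j\le m$ and $d_{m+1}\ge0$. Let
$$J=\{j\in\{1,\dots,m\}:d_j\ge q_j\}.$$
For $1\le i\le m$, we have $(t\bmod T_i)\ge D_i$ exactly when $i\in J$. Hence
$$\mathrm{dbf}(\tau_i,t)=C_i\Bigl(\mathbf 1_{i\in J}+\sum_{j>i}d_jQ^{j-i-1}\Bigr).$$
Adding $T_0$ to a non-negative argument increases $\mathrm{dbf}(\tau_0,\cdot)$ by $C_0$. Since $T_0$ divides $Q^j-1$,
$$\mathrm{dbf}(\tau_0,t)=\sum_{j=1}^{m+1}d_j\frac{Q^j-1}{T_0}C_0+\mathrm{dbf}\Bigl(\tau_0,\sum_{j=0}^{m+1}d_j\Bigr).$$
Setting $w_0=1$ and using (9), we obtain
$$t-\mathrm{dbf}(\mathbf G(K),t)=\sum_{j=0}^{m+1}d_jw_j-\sum_{j\in J}C_j-\mathrm{dbf}\Bigl(\tau_0,\sum_{j=0}^{m+1}d_j\Bigr).$$

Let $d'_j=d_j-q_j$ for $j\in J$, and $d'_j=d_j$ otherwise. These numbers are non-negative. With $z=\sum_jd'_j$, we have $\sum_jd_j=z+r(J)+|J|T_0$. By (8), $q_jw_j-C_j=C_0+e_j$. The two terms $|J|C_0$ cancel, leaving
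$$t-\mathrm{dbf}(\mathbf G(K),t)=\sum_{j=0}^{m+1}d'_jw_j+e(J)-\mathrm{dbf}\bigl(\tau_0,z+r(J)\bigr).\tag{11}$$

Every $w_j$ is a positive integer, so the first sum in (11) is at least $z$. This proves the first statement. For the second, apply (11) to $t=\sum_{j\in J}D_j$, for which all $d'_j$ vanish. ∎

**Lemma 16.** *The set $\mathbf G(K)$ is feasible if and only if the Subset Sum instance has no solution.*

**Proof.** **Only if:** Suppose $J'\subseteq\{1,\dots,n\}$ is a solution, and put $J=J'\cup\{m\}$. Then $r(J)=D_0$ and $e(J)=C_0-1$. So (10) fails with $z=0$, and $\mathbf G(K)$ is infeasible.

**If:** Suppose there is no solution. Fix $J$ and $z$, and put
$$x=\sum_{j\in J\setminus\{m\}}x_j,\qquad t=z+r(J).$$
Then $x\ne b$. If $t<D_0$, the left side of (10) is zero and (10) holds. So assume $t\ge D_0$, in which case
$$\mathrm{dbf}(\tau_0,t)\le C_0+t-D_0.\tag{12}$$

*Case $m\notin J$.* Here $t=z+2x$. By (12), the demand is at most $z+2x-2X\le z$.

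*Case $m\in J$ and $x<b$.* Here $t=D_0+z+2(x-b)$ and $e(J)=C_0+x-b-1$. Since $x-b\le-1$, inequality (12) bounds the demand by
$$C_0+z+2(x-b)\le z+e(J).$$

*Case $m\in J$ and $x>b$.* Now $e(J)\ge C_0$ and $t-D_0\le z+2X$. Let $\nu=\lfloor(t-D_0)/T_0\rfloor$. We have $z\ge\nu C_0$. This is trivial for $\nu=0$. For $\nu\ge1$ it follows from $z\ge\nu T_0-2X$ and $T_0\ge C_0+2X$. The demand is therefore $(\nu+1)C_0\le z+e(J)$.

Thus (10) always holds, and Lemma 15 gives feasibility. ∎

### 6.3 Hardness of the Packing Problem

**Theorem 17.** *Given a Subset Sum instance with $n$ numbers and an integer $k\ge1$, one can construct, in time polynomial in $k$ and the instance length, a constrained-deadline set of $k(n+2)$ tasks such that*

- *$M^*=k$ if the instance has no solution, and*
- *$M^*\ge2k$ if it has a solution.*

*In particular, for every fixed $k$, distinguishing $M^*\le k$ from $M^*\ge2k$ is co$\mathcal{NP}$-hard.*

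**Proof.** Let $K_h=(12m)^h$ and $\mathbf G_h=\mathbf G(K_h)$ for $h=1,\dots,k$. The parameters of $\mathbf G_h$ have $O(m(\log(2X)+h\log m))$ bits, so these sets can be built in polynomial time.

By Lemma 14, all laxity ratios are at most $1/4$. For $h<h'$, the laxity ratios in $\mathbf G_{h'}$ are at most $3m/K_{h'}\le1/(4K_h)$, while the utilizations in $\mathbf G_h$ are at least $1/(2K_h)$. Hence Lemma 11 applies. By Lemma 16, every $M^*(\mathbf G_h)$ equals $1$ if there is no solution, and is at least $2$ otherwise. ∎

Our main theorem follows.

**Theorem 18.** *Let $0<\epsilon<1$ and $\alpha\ge0$ be constants. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds, for every constrained-deadline set of $N$ tasks, a feasible partition on at most*
$$(2-\epsilon)M^*+\alpha N^{1-\epsilon}$$
*processors. In particular, no asymptotic approximation factor below $2$ is achievable in polynomial time.*

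**Proof.** Apply Theorem 17 with an integer $k$ that is polynomial in $n$ and satisfies $k^\epsilon>\alpha(n+2)/\epsilon$. Then
$$\alpha N^{1-\epsilon}\le\alpha(n+2)k^{1-\epsilon}<\epsilon k .$$
If the Subset Sum instance has no solution, the algorithm uses fewer than $2k$ processors. Otherwise, every feasible partition uses at least $2k$. Counting the processors therefore decides Subset Sum. ∎

The obstacle remains even with unlimited time to search for a partition, as long as the feasibility of each processor must have a short certificate. In this sense, the linear test in Theorem 3 is optimal.

**Corollary 19.** *Let $\mathcal F$ be a family of feasible task sets whose membership problem is in $\mathcal{NP}$. Unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$, for every $k\ge1$ there is a constrained-deadline task set with $M^*=k$ that cannot be partitioned into fewer than $2k$ members of $\mathcal F$.*

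**Proof.** Suppose this fails for some $k$. Then the task set of Theorem 17 has a partition into fewer than $2k$ members of $\mathcal F$ exactly when the Subset Sum instance has no solution. Such a partition, together with its membership certificates, can be verified in polynomial time. So the complement of Subset Sum is in $\mathcal{NP}$. ∎

## 7 Concluding Remarks

For constrained deadlines, we have strengthened the non-existence of an APTAS to an asymptotic lower bound of $2$. For every fixed optimum $k$, the best polynomial-time guarantee is exactly $2k$ processors. Both statements assume $\mathcal P\ne\mathcal{NP}$.

The running time in Theorem 8 is exponential in $M^*$, and we do not determine whether the factor $2$ is achievable in polynomial time when $M^*$ is unbounded. Our lower bounds carry over to arbitrary deadlines, but the proof of Theorem 8 uses $D_i\le T_i$. Finally, our reductions use exponentially large parameters, and $\lambda$ and $1/(1-\gamma)$ grow with the instance. Smaller asymptotic factors may be possible when these quantities are bounded.

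## Appendix

### Proofs related to Section 3

**Proof of Lemma 6.** Put $\theta=\eta/2$ and $\beta=\theta/(1+\theta)$, so that $2\eta/5\le\beta\le1/5$. We claim that every $\tau_j\in S_{<i}$ satisfies
$$\mathrm{dbf}^*(\tau_j,D_i)\le(2-2\beta)\,\mathrm{dbf}(\tau_j,D_i)+\beta\,\mathrm{dbf}\bigl(\tau_j,(1+\theta)D_i\bigr).$$
Let $z=(D_i-D_j)/T_j\ge0$. The left side is $(1+z)C_j$.

- If $z\le1-\beta$, the claim holds because the right side is at least $(2-\beta)C_j$.
- If $1-\beta<z<1$, then $((1+\theta)D_i-D_j)/T_j\ge(1+\theta)z>1$. So the right side is at least $(2-2\beta)C_j+2\beta C_j=2C_j$.
- If $z\ge1$, the left side is at most $\frac32\,\mathrm{dbf}(\tau_j,D_i)$ by (1), and $\frac32\le2-\beta$.

Summing over $j$, and using (2) and $\theta D_i\le s_i/2$, gives
$$\mathrm{dbf}^*(S_{<i},D_i)\le(2-2\beta)s_i+\beta(s_i+\theta D_i)\le\left(2-\frac\beta2\right)s_i\le\left(2-\frac\eta5\right)s_i .$$
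∎

### Proofs related to Section 4

**Proof of Theorem 10.** The parameters are integers, and the deadlines are constrained. They increase strictly in the order of stage, round, and position. Every task has $D_i\le\frac32C_i$.

Two kinds of pairs are infeasible:

- Two tasks of the same round, because their total execution time exceeds both deadlines.
- A marker of stage $\ell$ and a task of a later stage $\ell'$. The latter has $h\ge2$, so its laxity ratio is at most $\delta_{\ell'}+K/Z^2<2\delta_{\ell+1}$. Lemma 2 applies.

Conversely, every set $S$ without such a pair passes the linear test. To see this, let $\tau_i\in S$ belong to stage $\ell$ and have execution time $Z^h$. The set $S_{<i}$ has at most one task from each earlier round, and all its markers belong to stage $\ell$. Hence
$$C(S_{<i})\le2Z^{h-1}\le\tfrac14\delta_\ell Z^h,\qquad u(S_{<i})\le K\frac{\delta_\ell}{4K}+N\frac{\delta_K}{4N}\le\tfrac12\delta_\ell .$$
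It follows that
$$\mathrm{dbf}^*(S_{<i},D_i)\le C(S_{<i})+u(S_{<i})D_i\le\delta_\ell Z^h\le s_i .$$
So the linear test is exact on this instance.

We show by induction that, when stage $\ell$ begins, first-fit has opened exactly $(\ell-1)K$ processors, each containing a marker. This is trivial for $\ell=1$. None of these processors accepts a task of stage $\ell$. Within the stage, only tasks of the same round conflict. Hence the $p$-th task of each round goes to processor $(\ell-1)K+p$. In particular, the marker of round $r$ goes to processor $(\ell-1)K+r$, which completes the induction. First-fit thus uses $K^2$ processors.

For a better partition, give the markers of each stage one processor. For each $p=1,\dots,K-1$, put all fillers in position $p$ on one further processor. No processor contains an infeasible pair of either kind, so $M^*\le2K-1$. The ratio exceeds $K/2\ge N^{1/3}/2$. ∎

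### Proofs related to Section 6

**Proof of Lemma 14.** Task $\tau_0$ has $C_0\le D_0\le T_0$ and $\sigma_0=u_0=1/K$. For $1\le j\le m$, the inequality $q_j<Q$ gives $D_j<T_j$.

Let $1\le j\le m+1$, and assume that $0<C_i\le D_i$ for $1\le i<j$. Then $u_i\le q_i/Q\le2/K$ for these $i$. Since $Q^{j-i-1}C_i=u_iQ^j$, equation (9) gives
$$0<\left(1-\frac{2j-1}K\right)Q^j\le w_j\le Q^j .$$
For $j\le m$ we also have $0<C_0+e_j\le2T_0/K\le D_j/K$. By (8) and $K\ge12m$,
$$\frac56D_j\le\left(1-\frac{2m}K\right)D_j\le C_j\le D_j .$$
This completes the induction. It also gives
$$\sigma_j\le\frac65\cdot\frac{2m}K\le\frac{3m}K,\qquad u_j\ge\frac56\cdot\frac{q_j}{Q}\ge\frac56\cdot\frac{T_0+1}{KT_0+1}\ge\frac1{2K}.$$
∎
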